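\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\scc}{\mathsf c}
\newcommand{\sx}{\mathsf x}
\newcommand{\bt}{\mathbf t}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The subexponential detection exponent\\ for correlated stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two graphs are subsampled with probability $s$ from a stochastic block model with $k$ communities, constant average degree $\lambda$ and divergence parameter $\epsilon$. The task is to tell them from two independent Erd\H{o}s--R\'enyi graphs. Chen, Ding, Gong and Li gave evidence that polynomials of degree $n^{o(1)}$ fail when $s<\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, where $\alpha$ is Otter's constant.

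At every point of this region we identify an exponent $\gamma_*\in(0,1]$ with two properties. For $\gamma<\gamma_*$, no polynomial of degree $n^\gamma$ strongly separates the two models. For $\gamma_*<\gamma<1$, thresholding a polynomial of degree $n^\gamma$ gives a test with vanishing error and running time $\exp(n^\gamma)$. The exponent is $1$ if $\lambda s^2\le1$. Otherwise it solves $s^2\lambda^\gamma\,\E[L^{2-\gamma}]=1$, where $L$ is the likelihood ratio for a pair of correlated Galton--Watson trees. The lower bound follows from an interpolation inequality and uses no conditioning.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the following model. The parameters $k\ge1$, $\lambda>0$, $\epsilon\in[0,1)$ and $s\in(0,1)$ are fixed as $n\to\infty$, and we write
\[
d=\lambda s,\qquad \mu=\lambda s^2,\qquad p=d/n .
\]

\begin{defn}[Correlated stochastic block models]
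Draw $\sigma\in[k]^n$ uniformly and put $\omega_{ij}=k\mathbf 1\{\sigma_i=\sigma_j\}-1$. Given $\sigma$, a parent graph contains each pair $ij$ independently with probability $(1+\epsilon\omega_{ij})\lambda/n$. Each of two graphs $A,B$ keeps each parent edge independently with probability $s$, and $B$ is then relabeled by a uniform permutation $\pi_*$. Let $\Pb$ be the law of $(A,B)$, and let $\Qb$ be the law of two independent $\mathcal G(n,p)$ graphs.
\end{defn}

Let $\alpha\approx0.338$ be Otter's constant. The main theorem of Chen, Ding, Gong and Li \cite{CDGL24} gives a polynomial-time test between $\Pb$ and $\Qb$ when $s>\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$. Below this value it shows that polynomials of degree $n^{o(1)}$ do not strongly separate $\Qb$ from a modified planted law. We ask what degree is needed there. The answer involves a testing problem on trees.

\begin{defn}[Correlated Galton--Watson trees]\label{def-GW}
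In the rooted tree $\mathcal T$, each vertex has independent Poisson numbers of children along edges of colors $\scc,\sa,\sbb$, with means $\mu,d-\mu,d-\mu$. Let $T_A$ be the cluster of the root in the colors $\scc,\sa$, and $T_B$ its cluster in the colors $\scc,\sbb$. Both are viewed as uncolored, unlabeled rooted trees. Let $\mathsf P$ be the law of $(T_A,T_B)$ and $\mathsf Q$ the product of its marginals.
\end{defn}

We use two published facts, in which $\beta$ ranges over unlabeled rooted trees with $v(\beta)$ vertices and $e(\beta)$ edges. First, there are $O(\alpha^{-m})$ such trees with $m$ edges, and $\mathsf T(y)=\sum_\beta y^{v(\beta)}$ satisfies $\mathsf T(\alpha)=1$ \cite{Otter48}. Second, let $\mathsf P_h,\mathsf Q_h$ be the laws of the trees cut at depth $h$, and let $L_h=d\mathsf P_h/d\mathsf Q_h$. Then $\E_{\mathsf Q}L_h^2$ is the sum of $s^{2e(\beta)}$ over all $\beta$ of depth at most $h$ \cite[Theorem 4]{GMS24}. Hence for $s<\sqrt\alpha$ the martingale $L_h$ converges in $L^2(\mathsf Q)$ to $L=d\mathsf P/d\mathsf Q$. Define
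\begin{equation}\label{eq-Psi}
\Psi(\gamma)=s^2\lambda^\gamma\,\E_{\mathsf Q}\big[L^{2-\gamma}\big],\qquad
\gamma_*=\sup\{\gamma\in[0,1]:\Psi(\gamma)<1\}.
\end{equation}
The function $\Psi$ is continuous and log-convex on $[0,1]$, with $\Psi(0)=\mathsf T(s^2)<1$ and $\Psi(1)=\mu$. So $\gamma_*>0$, and we have $\Psi<1$ on $[0,\gamma_*)$ and $\Psi>1$ on $(\gamma_*,1]$.

\begin{thm}[Detection exponent]\label{thm-main}
Suppose that $s<\min\{\sqrt\alpha,\frac1{\lambda\epsilon^2}\}$, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(1)] If $\gamma>\gamma_*$, then thresholding a polynomial of degree at most $n^\gamma$ distinguishes $\Pb$ from $\Qb$ with vanishing type I and type II errors. The test runs in time $\exp(n^\gamma)$.
\item[(2)] If $\gamma<\gamma_*$, then no polynomial of degree at most $n^\gamma$ strongly separates $\Pb$ and $\Qb$.
\end{enumerate}
\end{thm}

\begin{remark}
The exponent does not depend on $k$ or $\epsilon$. If $\lambda s^2\le1$, then $\gamma_*=1$, so hardness holds up to degree $n^{1-\delta}$ for every $\delta>0$. If $\lambda s^2>1$, log-convexity and Jensen's inequality give
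\[
0<\frac{\log(1/\mathsf T(s^2))}{\log(\lambda s^2/\mathsf T(s^2))}\le\gamma_*\le\frac{\log(1/s^2)}{\log\lambda}<1 .
\]
Thus detection takes only subexponential time in the part of the hard region where $s>1/\sqrt\lambda$. In \cite{CDGL24}, even information-theoretic feasibility in this part was only suggested.
\end{remark}

\begin{remark}
Part (1) bounds the error probabilities of a test. We do not claim that its polynomial also satisfies the variance condition of strong separation. Part (2) is an unconditional statement about polynomials. To read $\gamma_*$ as the best running-time exponent among all algorithms one needs the low-degree heuristic, which is known to fail for some other problems \cite{BHJK25}.
\end{remark}

\subsection{Backgrounds and related works}

\textbf{Correlated random graphs.} For correlated Erd\H{o}s--R\'enyi graphs, tree counts detect correlation above $\sqrt\alpha$ \cite{MWXY24}. At constant degree the statistical threshold is $\min\{\sqrt\alpha,1/\sqrt\lambda\}$ \cite{Feng25}. Its second branch is attained by the densest-subgraph statistic of \cite{DD23}, which optimizes over all vertex bijections. Mossel and Xu \cite{MX20} obtained subexponential matching algorithms at growing degree by enumerating a small set of seeds. Our test also starts from this idea.

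\textbf{Correlated stochastic block models.} The closest work is \cite{CDGL24}, which builds on the lower bound of \cite{DDL25} for Erd\H{o}s--R\'enyi graphs. Assuming the low-degree conjecture, Li \cite{Li25} transfers this hardness to partial matching and to testing against independent block models. Above the Kesten--Stigum threshold, the latter problem is studied in \cite{CDGL25}. For the problem considered here, the published lower bounds that we know of stop at degree $n^{o(1)}$.

\textbf{Low-degree tests.} We refer to \cite{Hopkins18,KWB22} for the framework, and to \cite{DKWB24} for a subexponential trade-off in sparse PCA. Our use of Bessel's inequality under the planted law is in the spirit of Sohn and Wein \cite{SW25}. The orthogonal polynomials on uncolored trees in Appendix~\ref{app-trees} are those of \cite{GMS24}. The last step of the lower bound is the argument behind Wolff's reiteration theorem \cite{Wolff82}.

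\subsection{Our contributions}

\noindent(i) We raise the degree in the hardness part of \cite{CDGL24} from $n^{o(1)}$ to $n^{\gamma_*-\delta}$ throughout the hard region. The new bound applies to $\Pb$ itself.

\medskip\noindent(ii) We give a test with the same exponent for every fixed $\lambda$. It looks for long common paths whose attached trees look more alike than is typical even under $\Pb$. Optimizing this large deviation produces the fractional moment in \eqref{eq-Psi}.

\medskip\noindent(iii) A conditioning argument would have to exclude such atypical paths, and these are not determined by edge density. We instead prove $|\E_\Pb f|\le C\|f\|_\Pb^{1-\theta}\|f\|_\Qb^{\theta}$ for every $f$ of low degree. In this proof the fractional moment comes from a fractional power of an operator on trees.

\subsection{Notations}

We write $\|f\|_\Pb^2=\E_\Pb f^2$, and likewise for $\Qb$. We put $(n)_v=n(n-1)\cdots(n-v+1)$. Inequalities are asserted for large $n$. The constant $C$ may change from line to line, and never depends on $n$, on $f$, or on a graph being summed over.

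\begin{itemize}
\item \emph{Graphs.} A finite simple graph $G$ has $v(G)$ vertices, $e(G)$ edges and $c(G)$ components. Its excess is $\tau(G)=e(G)-v(G)$, and its cycle rank is $\tau(G)+c(G)$. The one-vertex rooted tree is $\bullet$.
\item \emph{Cores.} A core is a graph of minimum degree at least two, possibly empty. The largest core in $G$ is $\core(G)$. The rest of $G$ consists of tree components and of a rooted \emph{pendant tree} at each vertex of $\core(G)$. For cores $K,K'$ we abbreviate the parameters by $e,\tau,c$ and $e',\tau',c'$.
\item \emph{Threads.} A core $K$ has at most $2\tau$ \emph{branch vertices}, meaning vertices of degree at least three. Cutting at them splits its edges into at most $3\tau+c$ paths and cycles, called \emph{threads}. Every subcore is a union of threads and has excess at most $\tau$. We put
\[
\Delta(K)=\prod_{v\in K}(\deg v-1)!,\qquad \Theta(K)=\exp(e)\,n^{\tau}\,c!\,.
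\]
\item \emph{Sums over structures.} We write $\int_G\phi(G)$ for the sum of $\phi(G)/\Aut(G)$ over isomorphism classes. In $\int_{\Gamma\supset G}$, isomorphisms must fix $G$ pointwise. Equivalently, one labels the $j$ new vertices by $1,\dots,j$ and divides by $j!$. Hence $\int_G\int_{\Gamma\supset G}=\int_\Gamma\sum_{G\subset\Gamma}$.
\end{itemize}

\subsection{Organization of this paper}

Section~\ref{sec-frame} states the two halves of Theorem~\ref{thm-main} in stronger form. They are proved in Sections~\ref{sec-upper} and~\ref{sec-lower}. The appendices contain the estimates on trees, the enumeration of cores, and the most technical step of the lower bound.

\section{The low-degree polynomial framework}\label{sec-frame}

Polynomials are real polynomials in the entries of $A$ and $B$, and they may depend on $n$.

\begin{defn}[\cite{BAH22}]
A polynomial $f$ strongly separates $\Pb$ and $\Qb$ if $\operatorname{Var}_\Pb f+\operatorname{Var}_\Qb f=o\big((\E_\Pb f-\E_\Qb f)^2\big)$, where the difference of the means is nonzero.
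\end{defn}

\begin{thm}\label{thm-upper}
Let $s<\sqrt\alpha$ and $\gamma_*<\gamma<1$. There is a polynomial $f$ of degree at most $n^\gamma$, computable in time $\exp(n^\gamma)$, such that $\Qb(f=0)\to1$ and $\Pb(f\ge1)\to1$.
\end{thm}

\begin{thm}\label{thm-lower}
Let $s<\sqrt\alpha$, $\epsilon^2d<1$ and $0<\gamma<\gamma_*$. For every $\theta\in(1-\gamma_*,1-\gamma)$ there is a constant $C$ such that all polynomials $f$ of degree at most $n^\gamma$ satisfy
\[
|\E_\Pb f|\le C\,\|f\|_\Pb^{1-\theta}\,\|f\|_\Qb^{\theta}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorem~\ref{thm-upper} gives (1). For (2), normalize a strongly separating $f$ so that $\E_\Qb f=0$ and $\E_\Pb f=1$. Then $\|f\|_\Qb\to0$ and $\|f\|_\Pb\to1$, which contradicts Theorem~\ref{thm-lower}.
\end{proof}

\section{Correlation detection via counting decorated paths}\label{sec-upper}

This section proves Theorem~\ref{thm-upper}. Fix $\theta$ with $\gamma_*<1-\theta<\gamma$, so that $\Psi(1-\theta)>1$.

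\subsection{Construction of the statistic}

For integers $h,b\ge1$ and a finite set $\mathcal G$ of $b$-tuples of pairs of trees of depth at most $h$, put
\[
g=\mu^{b+h}\,\mathsf P_h^{\otimes b}(\mathcal G),\qquad \bar g=d^{2(b+h)}\,\mathsf Q_h^{\otimes b}(\mathcal G).
\]

\begin{lemma}\label{lem-blocks}
One can choose $h,b,\mathcal G$ so that $g>1$ and $\bar g^{\theta}<g^{1+\theta}$.
\end{lemma}

\begin{proof}
Let $I$ be a finite set of pairs, with probabilities $P_i,Q_i$ under $\mathsf P_h,\mathsf Q_h$. Put $\psi(x)=\mu\sum_{i\in I}P_i\,(P_i/(\lambda Q_i))^x$. Since $L_h\to L$ in $L^2$, we can choose $h$ and $I$ with $\psi(\theta)>1$. The function $\psi$ is log-convex and $\psi(1)\le\Psi(0)<1$. Therefore $w:=-(\log\psi)'(\theta)$ is positive.

Let $\nu_i=\mu P_i(P_i/(\lambda Q_i))^\theta/\psi(\theta)$, which is a probability vector. Then
\[
w=\sum_i\nu_i\log\frac{\lambda Q_i}{P_i},\qquad
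u:=\log\mu-\sum_i\nu_i\log\frac{\nu_i}{P_i}=\log\psi(\theta)+\theta w>\theta w .
\]
Let $\mathcal G$ consist of the tuples with one fixed empirical distribution within $O(1/b)$ of $\nu$. Stirling's formula and $d^2=\lambda\mu$ give $\frac1b\log g\to u$ and $\frac1b\log\bar g\to u+w$. Since $u>0$ and $\theta(u+w)<(1+\theta)u$, any large $b$ works.
\end{proof}

A \emph{block} is a path $w_0\cdots w_{b+h}$ together with an element $((\beta_i,\beta_i'))_{1\le i\le b}$ of $\mathcal G$. Its $A$-version has $\beta_i$ hung at $w_i$, and its $B$-version has $\beta_i'$ hung there.

In $\mathcal T$, consider a path of $b+h$ edges of color $\scc$ from the root. Delete its edges and read off the pairs $(T_A,T_B)$ rooted at $w_1,\dots,w_b$, cut at depth $h$. Call the path \emph{good} if this tuple lies in $\mathcal G$. By the Mecke formula \cite[Chapter 4]{LP17}, the number $\zeta_*$ of good paths has mean $g$.

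Let $\zeta$ equal $\min\{\zeta_*,N\}$ with probability $1-1/N$, and $0$ otherwise. Put $g_0=\E\zeta$. By Lemma~\ref{lem-blocks}, we can fix a large $N$ and a small $\delta>0$ such that
\begin{equation}\label{eq-delta}
g_0>1,\qquad \bar g^{\,\theta+2\delta}\le g_0^{\,1+\theta-\delta},\qquad 2\delta<\min\{\theta,1-\theta\}.
\end{equation}
Set $m=\lceil n^{1-\theta}\rceil$, $r=\lceil3/\delta\rceil$ and $\ell=\lceil(\theta/2+\delta)\log n/\log g_0\rceil$. An \emph{arm} is one edge followed by $\ell$ blocks laid end to end. A \emph{link} consists of two arms whose far ends are joined by an edge.

\begin{defn}
A \emph{witness} consists of distinct \emph{hubs} $u_1,\dots,u_m$ in $A$, distinct hubs $u_1',\dots,u_m'$ in $B$, and $rm$ links. For each link, and for some $i,j$ depending on it and possibly equal, the witness specifies a copy of the $A$-version in $A$ with ends $u_i,u_j$ and a copy of the $B$-version in $B$ with ends $u_i',u_j'$. In each graph we require the following.
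\begin{enumerate}
\item[(i)] Apart from their ends, the copies are vertex-disjoint and avoid the hubs.
\item[(ii)] Every vertex at depth less than $h$ in a hung tree has the same degree in the graph as in its link.
\end{enumerate}
\end{defn}

\subsection{Estimation under the null}

\begin{lemma}\label{lem-null}
With $\Qb$-probability $1-o(1)$ there is no witness.
\end{lemma}

\begin{proof}
We bound the expected number of witnesses with ordered links. There are at most $n^{2m}$ choices of hubs, and $m^2$ choices of $(i,j)$ for each link. The two copies of the underlying path of a link contribute at most $n^{-2}d^{4\ell(b+h)+6}$.

Consider a hung tree $\beta$ with $a$ vertices at depth less than $h$. A witness has $o(n)$ vertices, so by (ii) this tree contributes at most $d^{e(\beta)}\exp(-ad+o(1))/\Aut(\beta)$. Up to a factor $1+o(1)$, this is the probability that a Poisson$(d)$ tree cut at depth $h$ equals $\beta$. Each link therefore contributes at most $m^2n^{-2+o(1)}\bar g^{2\ell}$, which is at most $mn^{-\delta+o(1)}$ by \eqref{eq-delta}.

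The links of a witness have $(rm)!$ orderings. So a witness exists with probability at most
\[
n^{2m}\big(mn^{-\delta+o(1)}\big)^{rm}/(rm)!\le n^{-m+o(m)}.\qedhere
\]
\end{proof}

\subsection{Estimation under the alternative}

\begin{lemma}\label{lem-alt}
With $\Pb$-probability $1-o(1)$ there is a witness.
\end{lemma}

\begin{proof}
Take $\pi_*$ to be the identity, and condition on a labeling whose communities have sizes $(1+o(1))n/k$. Color an edge $\scc$, $\sa$ or $\sbb$ according as it lies in both graphs, only in $A$, or only in $B$.

To \emph{open} a vertex is to reveal all pairs containing it. Opened vertices and their neighbors are \emph{seen}. We abort if more than $n/\log n$ vertices are seen. Until then, opening a vertex of any label yields numbers of previously unseen neighbors of the three colors that are within total variation $o(1)$ of those in Definition~\ref{def-GW}. It reveals a new edge to a seen vertex with probability $o(1)$.

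By the Paley--Zygmund inequality there is $c_0>0$ such that a branching process with offspring law $\zeta$ has at least $c_0g_0^\ell$ individuals in generation $\ell$ with probability at least $c_0$. Put $r_0=\lceil6r/c_0\rceil$. Open $\lceil m\log n\rceil$ unseen vertices one at a time. With high probability at least $m$ of them have $r_0$ previously unseen $\scc$-neighbors. This gives $m$ hubs and $r_0m$ such neighbors, which we call \emph{ports}.

To \emph{grow} from an unopened vertex, explore $b+h$ levels breadth first, taking previously unseen neighbors as children. The last level is left unopened. Discard the result if an opened vertex other than the starting one has an already seen neighbor besides its parent. The resulting colored tree is within total variation $o(1)$ of the first $b+h$ levels of $\mathcal T$, uniformly in the past. Its number of good paths thus dominates $\zeta$ stochastically, so we can retain a number of them whose conditional law is exactly that of $\zeta$.

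Grow from each port, then from the ends of the retained paths, and so on for $\ell$ generations. Until we abort, this gives independent branching processes. With high probability all degrees are at most $\log n$ and the total progeny is at most $mg_0^\ell\log n$. Then only $n^{1-\theta/2+\delta+o(1)}$ vertices are seen, and we do not abort. Also with high probability, at least $3rm$ ports have at least $c_0g_0^\ell$ descendants in generation $\ell$.

No pair of these descendants has been revealed. Join two such ports if some $\scc$-edge connects their descendants. These events are conditionally independent, and each has probability $\Omega(n^{\theta+2\delta-1})=\Omega(n^{2\delta}/m)$. The resulting graph has an independent set of size $m$ with probability at most $2^{r_0m}\exp(-\Omega(mn^{2\delta}))$. So with high probability a maximal matching has at least $rm$ edges. Each matched pair gives a link, and the exploration guarantees (i) and (ii).
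\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
For each candidate witness, multiply its edge variables and one factor for each degree condition in (ii). That factor is the Lagrange polynomial in the vertex degree which agrees with the indicator of the condition on $\{0,\dots,\lceil\log n\rceil\}$. Let $f$ be the sum of these products. It has degree $O(m\log^2n)$ and can be evaluated in time $n^{O(m\log n)}\le\exp(n^\gamma)$. Under both laws all degrees are at most $\log n$ with high probability, and then $f$ counts witnesses. Now apply Lemmas~\ref{lem-null} and~\ref{lem-alt}.
\end{proof}

\section{Low-degree hardness for the detection problem}\label{sec-lower}

This section proves Theorem~\ref{thm-lower}. Put $D=n^\gamma$ and fix $1-\gamma_*<\theta_1<\theta_2<1-\gamma$. We prove the inequality with $\theta=\theta_1$.

Averaging $f$ over relabelings of $A$ and of $B$ preserves $\E_\Pb f$ and increases neither norm. We may therefore assume that $f$ is multilinear and invariant, and that $\pi_*$ is the identity. Write
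\[
f=\sum_{S_1,S_2}\hat f(S_1,S_2)\prod_{ij\in S_1}(A_{ij}-p)\prod_{ij\in S_2}(B_{ij}-p),
\]
where $S_1,S_2$ have no isolated vertices and $\hat f$ depends only on their isomorphism classes.

We attach two families of coefficients to $f$. One is controlled by $\|f\|_\Pb$ and the other by $\|f\|_\Qb$. We then show that the two families have comparable size in the norms that lie between these two controls.

\subsection{Two families of coefficients}

For a function of one pair $(A_{ij},B_{ij})$, let the functionals $\mathsf o,\sa,\sbb,\sx$ extract the coefficients of $1$, $A_{ij}-p$, $B_{ij}-p$ and $(A_{ij}-p)(B_{ij}-p)$. Computing the means of these four functions shows that expectation under $\Pb_\sigma=\Pb(\cdot\mid\sigma)$ is the functional
\begin{equation}\label{eq-pair}
\mathsf o+\frac{\mu_n}{n}(1+\epsilon_n\omega_{ij})\,\sx+\frac{d\epsilon}{n}\,\omega_{ij}\,(\sa+\sbb),
\qquad \mu_n=\mu\Big(1-\frac\lambda n\Big),\quad \epsilon_n=\epsilon\,\frac{n-2\lambda}{n-\lambda}.
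\end{equation}

A \emph{typed graph} $G$ has no isolated vertices and carries a type $\sx$, $\sa$ or $\sbb$ on each edge. Let $G_1$ be formed by its edges of types $\sx,\sa$, and $G_2$ by those of types $\sx,\sbb$. Place $G$ on vertices of $[n]$. Let $\partial_{\sigma,G}f$ be the result of applying to $f$ the indicated functional on each edge of $G$, and \eqref{eq-pair} on every other pair. Put
\[
w_\sigma(G)=\prod_{ij\in G}(1+\epsilon_n\omega_{ij}),\qquad
X(G)=(n)_{v(G)}\,n^{-e(G)}\,\E_\sigma\big[w_\sigma(G)\,\partial_{\sigma,G}f\big].
\]
Then $X(\emptyset)=\E_\Pb f$. Expanding \eqref{eq-pair} gives
\begin{equation}\label{eq-X}
X(G)=\int_{\Gamma\supset G}\mu_n^{\,e(\Gamma)-e(G)-|\Lambda|}\,(d\epsilon)^{|\Lambda|}\,Z(\Gamma,\Lambda)\,(n)_{v(\Gamma)}\,n^{-e(\Gamma)}\,\hat f(\Gamma_1,\Gamma_2).
\end{equation}
Here $\Lambda$ is the set of new edges of type $\sa$ or $\sbb$, and $Z(\Gamma,\Lambda)=\E_\sigma[w_\sigma(\Gamma\setminus\Lambda)\prod_{ij\in\Lambda}\omega_{ij}]$.

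Define $Y(G)$ by restricting \eqref{eq-X} to those $\Gamma$ with $\core(\Gamma\setminus\Lambda)=\core(G)$. Both $X(G)$ and $Y(G)$ vanish if $e(G)>D$, so all cores below have at most $D$ edges. Write $G'\succeq G$ if $G'$ arises from $G$ by adding $\sx$-edges that all lie in $\core(G')$.

\begin{lemma}\label{lem-mobius}
We have
\[
X(G)=\int_{G'\succeq G}\mu_n^{e(G')-e(G)}\,Y(G'),\qquad
Y(G)=\int_{G'\succeq G}\mathfrak m\,\mu_n^{e(G')-e(G)}\,X(G').
\]
The number $\mathfrak m$ depends only on $K'=\core(G')$ and the set of added edges, and $|\mathfrak m|\le2^{3\tau'+c'}$.
\end{lemma}

\begin{proof}
For the first identity, group the terms of \eqref{eq-X} by $G'=G\cup\core(\Gamma\setminus\Lambda)$.

For a set $E$ of new $\sx$-edges, put
\[
\phi(E)=\mathbf 1\{\core(G\cup E)=\core(G)\},\qquad \mathfrak m(E)=\sum_{E'\subset E}(-1)^{|E\setminus E'|}\phi(E').
\]
If an edge of $E$ lies outside $\core(G\cup E)$, toggling it never changes $\phi(E')$, so $\mathfrak m(E)=0$. Inserting $\phi(E)=\sum_{E'\subset E}\mathfrak m(E')$ into the definition of $Y$ gives the second identity.

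Suppose that $G\cup E\succeq G$. Then $\phi(E')=1$ exactly when $K'\setminus(E\setminus E')$ and $K'\setminus E$ have the same core. This depends only on which threads of $K'$ meet $E\setminus E'$. For each prescribed set of threads, the signs sum to $0$ or $\pm1$. This proves the bound on $\mathfrak m$.
\end{proof}

\subsection{A scale of norms}

Let $\mathcal E$ be the span of $\sx,\sa,\sbb$, and put $\scc=\sx+\sa+\sbb$. Declare $\scc,\sa,\sbb$ orthogonal, with squared norms $\frac1\mu,\frac1{d-\mu},\frac1{d-\mu}$. Graphs with \emph{colors} $\scc,\sa,\sbb$ are understood as combinations of typed graphs, by multilinear expansion.

Let $\mathcal H_h$ be the formal span of the typed rooted trees with at most $h$ edges. The colored rooted trees form a second basis. Declare them orthogonal, and let $\|F\|^2$ be $\Aut(F)$ times the product of the squared norms of the edges of $F$.

A typed rooted tree $F$ is \emph{clean} if the types along every path from the root read $\sx^i\sa^j$ or $\sx^i\sbb^j$. In that case $F_1$ and $F_2$ are rooted trees. For $|z|=1$ define
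\[
R_{z,\mu'}F=\int_{F'\supset F}(\mu')^{e(F')-e(F)}\,z^{e(F')}\,d^{-(e(F_1')+e(F_2'))/2}\,[F_1',F_2'].
\]
Here $F'$ ranges over the clean trees obtained by grafting trees of $\sx$-edges onto $F$. For $\xi\ge0$, the norm $\|\cdot\|_{(\xi)}$ makes the symbols $[\beta_1,\beta_2]$ orthogonal, with squared norms
\[
\Aut(\beta_1)\Aut(\beta_2)\exp\big(\xi e(\beta_1)+\xi e(\beta_2)\big).
\]
Put $R=R_{1,\mu}$. Define the symmetric operator $M_h$ on $\mathcal H_h$ by $\langle\chi,M_h\chi\rangle=\|R\chi\|_{(0)}^2$. Note that $\langle\bullet,M_h\bullet\rangle=\sum_\beta s^{2e(\beta)}=\E_{\mathsf Q}L^2$.

\begin{lemma}\label{lem-tree}
(i) For $\chi\in\mathcal H_h$, the quantity $\|R_{z,\mu'}\chi\|_{(\xi)}$ is finite and jointly continuous for $|z|=1$, $\mu'$ near $\mu$ and small $\xi\ge0$.

(ii) For $\theta\in(0,1)$ we have $\limsup_{h\to\infty}\langle\bullet,M_h^\theta\bullet\rangle\le\E_{\mathsf Q}L^{1+\theta}$.
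\end{lemma}

The proof is in Appendix~\ref{app-trees}. Since $\mu\lambda^{-\theta}\E_{\mathsf Q}L^{1+\theta}=\Psi(1-\theta)$, we can fix a large $h$ and a small $\delta_0>0$ such that $M=M_h+\delta_0I$ satisfies
\begin{equation}\label{eq-rho}
\rho_\theta:=\mu\lambda^{-\theta}\langle\bullet,M^\theta\bullet\rangle<1\qquad\text{for }\theta\in\{\theta_1,\theta_2,1\}.
\end{equation}

From now on $G$ ranges over typed graphs with no tree component whose pendant trees have at most $h$ edges. This class is preserved on passing to $G'\succeq G$. For an untyped core $K$ put
\[
V_K=\mathcal E^{\otimes E(K)}\otimes\mathcal H_h^{\otimes V(K)} .
\]
A typing $\bt$ of $K$ and pendant trees $(F_v)$ specify both a basis vector of $V_K$ and a graph $G$. Thus $X$ and $Y$ define linear functionals $X_K$ and $Y_K$ on $V_K$.

Let $q(\bt)$ count the edges whose type is not $\sx$. Let $r(\bt)$ count the vertices of degree two in $K$ with exactly one $\sx$-edge. Fix a constant $W\ge1$. For $\theta\in[0,1]$, define a norm on $V_K$ by making different typings orthogonal and setting
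\begin{equation}\label{eq-norm}
\|\bt\otimes\chi\|_\theta^2=\frac{W^{q(\bt)}}{n^{\tau}\mu^{e}}
\left(\frac{n^{\tau}\,c!\,\Delta(K)}{\lambda^{e}\,(\log n)^{r(\bt)}}\right)^{\theta}
\big\langle\chi,(M^\theta)^{\otimes V(K)}\chi\big\rangle .
\end{equation}
Let $\|\cdot\|_{\theta*}$ be the dual norm. For any family $\Xi=(\Xi_K)$ of functionals put
\[
N_{\theta,b}(\Xi)^2=\int_K\Theta(K)^{-b}\,\|\Xi_K\|_{\theta*}^2 .
\]
This finite sum is nonincreasing in $b$. An eigenbasis of $M$ diagonalizes all the norms \eqref{eq-norm} at once. By H\"older's inequality, $N_{\theta,b}(\Xi)$ is therefore log-convex in $(\theta,b)$.

\begin{proposition}\label{prop-Q}
For every $\eta>0$ and every sufficiently large constant $W$, we have $N_{1,\eta}(Y)\le C\|f\|_\Qb$.
\end{proposition}

\begin{proposition}\label{prop-P}
For every $\eta>0$ and every sufficiently large constant $W$, there is a family $\widetilde X$ with $N_{0,\eta}(\widetilde X)\le C\|f\|_\Pb$ and the following property. For $\theta\in\{\theta_1,\theta_2\}$ and $b\ge0$,
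\[
N_{\theta,b+\eta}(\widetilde X)\le N_{\theta,b}(X),\qquad N_{\theta,b+\eta}(X)\le N_{\theta,b}(\widetilde X).
\]
\end{proposition}

\begin{proposition}\label{prop-transfer}
There is $b_0>0$, independent of $W$, such that for $\theta\in\{\theta_1,\theta_2\}$ and all fixed $b\ge0$, $\eta>0$ with $b+\eta\le b_0$,
\[
N_{\theta,b+\eta}(X)\le CN_{\theta,b}(Y),\qquad N_{\theta,b+\eta}(Y)\le CN_{\theta,b}(X).
\]
\end{proposition}

Proposition~\ref{prop-Q} is proved in Appendix~\ref{app-Q}, and the other two in the next subsections.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Put $a_1=\theta_1/\theta_2$, $a_2=(1-\theta_2)/(1-\theta_1)$ and $b=2\eta/(1-\max\{a_1,a_2\})$. Then $(1-a_i)\eta+a_i(b+2\eta)\le b$. Choose $\eta$ so that $b+2\eta\le b_0$, and then choose $W$. Let $x_1=N_{\theta_1,b}(\widetilde X)$ and $x_2=N_{\theta_2,b}(Y)$. Log-convexity and the three propositions give
\begin{align*}
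x_1&\le N_{0,\eta}(\widetilde X)^{1-a_1}\,N_{\theta_2,b+2\eta}(\widetilde X)^{a_1}\le C\|f\|_\Pb^{1-a_1}x_2^{a_1},\\
x_2&\le N_{1,\eta}(Y)^{1-a_2}\,N_{\theta_1,b+2\eta}(Y)^{a_2}\le C\|f\|_\Qb^{1-a_2}x_1^{a_2}.
\end{align*}
Since $a_1(1-a_2)/(1-a_1a_2)=\theta_1$, eliminating $x_2$ gives $x_1\le C\|f\|_\Pb^{1-\theta_1}\|f\|_\Qb^{\theta_1}$. The term $K=\emptyset$ shows that $|\E_\Pb f|\le N_{\theta_1,b+\eta}(X)\le x_1$.
\end{proof}

\subsection{Bounds under the planted law}

\begin{proof}[Proof of Proposition~\ref{prop-P}]
As signed measures on $\{0,1\}^2$, the functionals $\scc,\sa,\sbb$ are within $O(1/n)$ of $\delta_{11}-\delta_{00}$, $\delta_{10}-\delta_{00}$ and $\delta_{01}-\delta_{00}$. Their Gram matrix in the dual of $L^2(\Pb_\sigma)$ is therefore $n/(1+\epsilon_n\omega_{ij})$ times their Gram matrix in $\mathcal E$, plus $O(1)$. They annihilate constants, and distinct pairs are independent under $\Pb_\sigma$. So the functionals $\partial_{\sigma,G}$ with different edge sets are orthogonal. Since $(1+O(1/n))^D\le2$, Bessel's inequality gives
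\[
\sum_{G}\frac{n^{-e(G)}\,w_\sigma(G)\,(\partial_{\sigma,G}f)^2}{\prod_{\mathsf e\in G}\|\mathsf e\|^2}\le2\,\E_{\Pb_\sigma}f^2 ,
\]
where $G$ ranges over colored graphs placed in $[n]$.

We have $\E_\sigma w_\sigma(G)\le k^{\tau(G)+c(G)}$. Indeed, a spanning forest averages to one, and every other edge contributes at most $k$. Average the last display over $\sigma$ and apply Cauchy--Schwarz to the definition of $X(G)$. This gives
\begin{equation}\label{eq-bessel}
\int_Kn^{\tau}k^{-\tau-c}\,\|X_K\|_*^2\le2\|f\|_\Pb^2 ,
\end{equation}
where $\|\cdot\|_*$ is dual to the tensor product norm $\|\cdot\|$ on $V_K$.

In $\|\cdot\|_0$ an $\sx$-edge has weight $1/\mu$, which is the squared norm of $\scc$. We therefore replace most $\sx$-edges by $\scc$-edges. Cut the threads of $K$ into segments of $\ell$ edges, with at most $\ell(3\tau+c)$ edges left over. On each segment, let $I+\mathsf S$ send the word $\sx^\ell$ to $\sx\scc^{\ell-2}\sx$ and fix all other words in $\sx,\sa,\sbb$. Then $\mathsf S^2=0$. Let $\mathsf U_K$ be the product of these commuting maps, and put $\widetilde X_K=X_K\circ\mathsf U_K$.

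We have $\|\sx\scc^{\ell-2}\sx\|^2=\|\sx\|^4\mu^{2-\ell}$, and every other word carries a factor at least $W$ in \eqref{eq-norm}. So there is $C_1$, independent of $\ell$, such that for $W$ large in terms of $\ell$,
\[
\|\mathsf U_Ku\|^2\le C_1^{\,e/\ell+\ell(3\tau+c)}\,n^{\tau}\,\|u\|_0^2\qquad(u\in V_K).
\]
Choose $\ell$ with $C_1^{1/\ell}\le\exp(\eta/2)$. Then \eqref{eq-bessel} and Lemma~\ref{lem-slack} give $N_{0,\eta}(\widetilde X)\le C\|f\|_\Pb$.

Finally, on one segment $\mathsf S$ sends a typing to a sum of at most $3^\ell$ typings. In each of them $q$ has grown by at most $\ell$, and $r$ has grown by at least one. Different typings have orthogonal images. Thus the squared operator norm of $\mathsf S$ in $\|\cdot\|_\theta$ is at most $(3W)^\ell(\log n)^{-\theta}=o(1)$. As $(I+\mathsf S)^{-1}=I-\mathsf S$, both $\mathsf U_K$ and $\mathsf U_K^{-1}$ have squared norm at most $\exp(\eta e)\le\Theta(K)^\eta$.
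\end{proof}

\subsection{Comparison of the two families}

\begin{proof}[Proof of Proposition~\ref{prop-transfer}]
Let $G'\succeq G$ have cores $K'\supset K$, and let $(F_v)_{v\in K}$ be the pendant trees of $G$. The graphs $O_v=F_v\cap K'$ are vertex-disjoint subtrees of $K'$, where $O_v$ contains $v$ and has at most $h$ edges. Call such a family $O$ an \emph{overlap}. The tree $O_v$ is trivial unless $v$ is a branch vertex of $K'$. Hence $O$ has at most $2h\tau'$ edges.

To specify $G'$ from $G$ is to specify $K'\supset K$, an overlap $O$, and a rooted embedding of each $O_v$ into $F_v$. Lemma~\ref{lem-mobius} thus reads
\[
X_K=\int_{K'\supset K}\sum_OY_{K'}\circ\mathsf E_{K',O},\qquad
Y_K=\int_{K'\supset K}\sum_O\mathfrak m\,X_{K'}\circ\mathsf E_{K',O}.
\]
The map $\mathsf E_{K',O}:V_K\to V_{K'}$ is a tensor product of the following factors.
\begin{itemize}
\item It is the identity on the edges of $K$, and at each $v\in K$ with trivial $O_v$.
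\item It puts $\mu_n\sx$ on each edge outside $K\cup O$, and $\bullet$ at each vertex outside $O$. There are $e'-e-O(\tau')$ factors of each kind.
\item At each of the at most $2\tau'$ remaining vertices, it cuts $F_v$ along the embeddings of $O_v$. This is a linear map $\mathcal H_h\to\mathcal E^{\otimes E(O_v)}\otimes\mathcal H_h^{\otimes V(O_v)}$ from a fixed finite list.
\end{itemize}
Different typings of $K$ have orthogonal images. The count $q$ grows by at most $2h\tau'$, and $r$ drops by at most $2\tau'$. By \eqref{eq-rho} and \eqref{eq-norm},
\[
\|\mathsf E_{K',O}\|_{\theta\to\theta}^2\le(\log n)^{C\tau'}\,a(K,K'),\qquad
a(K,K')=\rho_\theta^{\,e'-e}\,n^{-(1-\theta)(\tau'-\tau)}\Big(\frac{c'!\,\Delta(K')}{c!\,\Delta(K)}\Big)^{\theta}.
\]
By Lemma~\ref{lem-slack}, a small power of $\Theta(K')$ absorbs the logarithmic factor, the number of overlaps and $\mathfrak m$. Cauchy--Schwarz now gives
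\[
\|X_K\|_{\theta*}^2\le C\Big(\int_{K'\supset K}a(K,K')\,\Theta(K')^{b+2\eta/3}\Big)\Big(\int_{K'\supset K}\Theta(K')^{-b-\eta/3}\,\|Y_{K'}\|_{\theta*}^2\Big).
\]
Choose $b_0$ so that $\rho_{\theta_i}\exp(b_0)<1$ for $i=1,2$ and $\theta_2+b_0<1-\gamma$. By Lemma~\ref{lem-count}, the first bracket is at most $C\Theta(K)^{b+\eta}$. Divide by $\Theta(K)^{b+\eta}$ and apply $\int_K$. Each $K'$ has at most $2^{3\tau'+c'}\le C\Theta(K')^{\eta/3}$ subcores, so $N_{\theta,b+\eta}(X)\le CN_{\theta,b}(Y)$. The same argument applies with $X$ and $Y$ exchanged.
\end{proof}

\appendix

\section{Preliminaries on trees}\label{app-trees}

\subsection{Proof of Lemma~\ref{lem-tree}(i)}

Fix a typed tree $F$, and consider a term $F'$ of $R_{z,\mu'}F$ with $i$ edges. All grafted trees lie in both $F_1'$ and $F_2'$. Hence $F'$ is determined by $F_1'$ and the positions in it of at most $h$ vertices. For the same reason, $\Aut(F_1')$ and $\Aut(F_2')$ are at most $(i+1)^h$ times the number of automorphisms of $F'$ that fix $F$. By Otter's bound, the series for $\|R_{z,\mu'}F\|_{(\xi)}^2$ is dominated by
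\[
C\sum_i(i+1)^C\alpha^{-i}\big(\exp(\xi)\,\mu'/d\big)^{2i}.
\]
This converges uniformly for $\mu'$ near $\mu$ and small $\xi$, because $\mu/d=s<\sqrt\alpha$. \qed

\subsection{Orthogonal polynomials}

Consider a Poisson process $\Pi$ with finite intensity, and functions $\phi_1,\dots,\phi_j$ with all moments finite. Let $I(\phi_1,\dots,\phi_j)$ be the coefficient of $z_1\cdots z_j$ in
\[
\mathrm{Exp}(\phi)=\exp\Big(-\int\phi\Big)\prod_{y\in\Pi}(1+\phi(y)),\qquad\phi=\sum_iz_i\phi_i ,
\]
where the integral is against the intensity. The Laplace functional gives
\begin{equation}\label{eq-diagram}
\E\big[\mathrm{Exp}(\phi)\,\mathrm{Exp}(\phi')\,\mathrm{Exp}(\phi'')\big]=\exp\int(\phi\phi'+\phi\phi''+\phi'\phi''+\phi\phi'\phi'').
\end{equation}
So the mean of a product of up to three factors $I$ is a sum over partitions of their arguments into pairs and triples taken from distinct factors. Each group contributes the integral of its product.

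The subtrees at the children of the root of a Poisson$(d)$ tree form a Poisson process. If the root of $\beta$ has subtrees $\beta^1,\dots,\beta^j$, define recursively
\[
\mathsf g_\beta=I\big(\mathsf g_{\beta^1}/\sqrt d,\dots,\mathsf g_{\beta^j}/\sqrt d\big),\qquad \mathsf g_\bullet=1 .
\]
In $\mathcal T$, use the process of pairs (edge color, subtree). Identify the vectors $\scc,\sa,\sbb$ with the indicators of these colors divided by $\mu,d-\mu,d-\mu$. If $F$ has root edges $\mathsf e_i\in\mathcal E$ with subtrees $F^i$, put $\mathsf h_F=I(\mathsf e_1\mathsf h_{F^1},\dots,\mathsf e_j\mathsf h_{F^j})$.

By \eqref{eq-diagram} and induction, the $\mathsf g_\beta$ are orthogonal with $\E\mathsf g_\beta^2=\Aut(\beta)$, and $\E\mathsf h_\chi^2=\|\chi\|^2$ for $\chi\in\mathcal H_h$. Moreover,
\begin{equation}\label{eq-triple}
\E\big[\mathsf h_F(\mathcal T)\,\mathsf g_{\beta_1}(T_A)\,\mathsf g_{\beta_2}(T_B)\big]=\big\langle RF,[\beta_1,\beta_2]\big\rangle_{(0)} .
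\end{equation}
To check this for a typed $F$, note that only the following groups of root edges have nonzero integral:
\begin{itemize}
\item an $\sx$-edge of $F$ with one edge of each of $\beta_1,\beta_2$, with weight $1/d$;
\item an $\sa$-edge of $F$ with an edge of $\beta_1$, or a $\sbb$-edge with an edge of $\beta_2$, with weight $1/\sqrt d$;
\item an edge of $\beta_1$ with an edge of $\beta_2$, with weight $\mu/d$.
\end{itemize}
Each weight multiplies the corresponding mean for the subtrees. Iterating, the left side of \eqref{eq-triple} counts the ways to glue $\beta_1$ and $\beta_2$ into a clean tree $F'\supset F$ whose additional edges have type $\sx$. The weights are those in the definition of $R$, so this count is the right side.

Expanding $I$ shows that $\mathsf g_\beta$ is a nonzero multiple of the number of rooted copies of $\beta$, plus counts of smaller trees. The same holds for $\mathsf h_F$ with $F$ colored. Call the span of the $\mathsf g_\beta$ with $e(\beta)\le m$ the \emph{polynomials of degree at most $m$}. A product of counts is a combination of counts of unions, so degree is subadditive under products. Likewise, every polynomial in $(T_A,T_B)$ equals $\mathsf h_\chi$ for some $\chi\in\bigcup_h\mathcal H_h$.

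Put $\bar{\mathsf g}_\beta=\mathsf g_\beta/\sqrt{\Aut(\beta)}$. Take $F=\bullet$ in \eqref{eq-triple}, and compare with $\E_{\mathsf Q}L^2=\sum_\beta s^{2e(\beta)}$. This recovers the expansion of \cite{GMS24}:
\begin{equation}\label{eq-L}
L=\sum_\beta s^{e(\beta)}\,\bar{\mathsf g}_\beta(T_A)\,\bar{\mathsf g}_\beta(T_B).
\end{equation}

\begin{lemma}\label{lem-dense}
Polynomials in $(T_A,T_B)$ are dense in $L^2((1+L)\mathsf P)$.
\end{lemma}

\begin{proof}
Let $\mathsf n_j(T)$ be the number of vertices of depth at most $j$, a polynomial of degree $j$. We first show that it has an exponential moment under $(1+L)\mathsf P$.

Define $\mathsf N\mathsf g_\beta=e(\beta)\mathsf g_\beta$. We claim that all polynomials $\phi$ of a Poisson$(d)$ tree satisfy
\begin{equation}\label{eq-form}
\E[\mathsf n_j\phi^2]\le C_j\,\E[\phi\,(1+\mathsf N)\phi].
\end{equation}
This is clear for $j=0$. Let $\nabla\phi(T,T')$ be the change in $\phi(T)$ when an independent tree $T'$ is attached as a child of the root. The Mecke formula gives
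\[
\E[\mathsf n_j\phi^2]=\E\phi^2+d\,\E\big[\mathsf n_{j-1}(T')(\phi+\nabla\phi)^2\big]\le C\,\E\phi^2+2d\,\E\big[\mathsf n_{j-1}(T')(\nabla\phi)^2\big].
\]
We have $\nabla\mathsf g_\beta=d^{-1/2}\sum_i\mathsf g_{\beta^i}(T')\,\mathsf g_{\beta\setminus\beta^i}(T)$. By orthogonality, $d\,\E[\nabla\phi\,(1+\mathsf N_{T'})\nabla\phi]=\E[\phi\,\mathsf N\phi]$. The induction hypothesis in the variable $T'$ now proves \eqref{eq-form}.

If $\phi$ has degree at most $m$, then $\mathsf n_j\phi$ has degree at most $m+j$. By Cauchy--Schwarz and \eqref{eq-form},
\[
\|\mathsf n_j\phi\|_2^2\le\E[\mathsf n_j\phi^2]^{1/2}\,\E[\mathsf n_j(\mathsf n_j\phi)^2]^{1/2}\le C_j(m+j+1)\,\|\phi\|_2\,\|\mathsf n_j\phi\|_2 .
\]
Iterating this and using \eqref{eq-L}, we get
\[
\E_{\mathsf Q}\big[L^2\mathsf n_j(T_A)^{2i}\big]=\sum_\beta s^{2e(\beta)}\|\mathsf n_j^i\bar{\mathsf g}_\beta\|_2^2
\le C\sum_m(s^2/\alpha)^m\big(C_j(m+ij+1)\big)^{2i}\le(C_j'i)^{2i}.
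\]
The term $\beta=\bullet$ gives the same bound under $\mathsf P$. Hence $\mathsf n=\mathsf n_j(T_A)+\mathsf n_j(T_B)$ has an exponential moment under $(1+L)\mathsf P$.

Now let $\phi\in L^2((1+L)\mathsf P)$ depend only on the first $j$ levels, and suppose that it is orthogonal to all polynomials of these levels. Fix $\beta_1,\beta_2$ of depth at most $j$. Let $\psi$ be the number of rooted copies of $\beta_1$ in $T_A$ times that of $\beta_2$ in $T_B$. The image of the signed measure $\phi\psi(1+L)\mathsf P$ under $\mathsf n$ has an exponential moment, and all its moments vanish. So it is zero. Its mass at $v(\beta_1)+v(\beta_2)$ is a positive multiple of $\phi(\beta_1,\beta_2)$, whence $\phi=0$. Functions of finitely many levels are dense, so the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-tree}(ii)}

For $t>0$, diagonalizing $M_h$ gives
\[
\Big\langle\bullet,\frac{tM_h}{1+tM_h}\bullet\Big\rangle=\min_{\chi\in\mathcal H_h}\Big(\|\bullet-\chi\|^2+t\|R\chi\|_{(0)}^2\Big).
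\]
Suppose that $\mathsf h_\chi=\phi(T_A,T_B)$. Then $\|\bullet-\chi\|^2=\E_{\mathsf P}(1-\phi)^2$. By \eqref{eq-triple} and Bessel's inequality in $L^2(\mathsf Q)$, also $\|R\chi\|_{(0)}^2\le\E_{\mathsf P}[L\phi^2]$. Use Lemma~\ref{lem-dense} to let $\phi$ approach $1/(1+tL)$. It follows that the limit superior of the minimum as $h\to\infty$ is at most $\E_{\mathsf P}\frac{tL}{1+tL}$.

The minimum is also at most $\min\{1,t\,\E_{\mathsf Q}L^2\}$. Since $x^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{tx}{1+tx}\,t^{-1-\theta}\,dt$, the reverse Fatou lemma gives
\[
\limsup_{h\to\infty}\langle\bullet,M_h^\theta\bullet\rangle\le\E_{\mathsf P}L^\theta=\E_{\mathsf Q}L^{1+\theta}.
\]
This completes the proof of Lemma~\ref{lem-tree}. \qed

\section{Preliminaries on graphs}

\begin{lemma}\label{lem-slack}
For all $C,\eta>0$ there is $C'$ such that every core $K$ satisfies
\[
C^{c}\,(\log n)^{C\tau}\sum_{i\le C\tau}\binom ei\le C'\,\Theta(K)^\eta .
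\]
\end{lemma}

\begin{proof}
Assume $\eta\le1$. The sum is at most $\eta^{-C\tau}\exp(\eta e)$. Also $(\eta^{-1}\log n)^C\le n^\eta$ and $C^c\le C'c!^{\,\eta}$.
\end{proof}

\begin{lemma}\label{lem-count}
Fix $\rho,\vartheta\in(0,1)$ and $\delta,\eta>0$. For every core $K$,
\[
\int_{K'\supset K}\rho^{\,e'-e}\,(n^\delta D)^{-(\tau'-\tau)}\,\frac{\Delta(K')}{\Delta(K)}\Big(\frac{c'!}{c!}\Big)^{\vartheta}\le C\,\Theta(K)^\eta ,
\]
where $K'$ ranges over cores with at most $D$ edges.
\end{lemma}

\begin{proof}
First omit the factor $(c'!/c!)^\vartheta$, and consider extensions with $\tau'-\tau=j$ in which no new component is a cycle. If there are $b$ new branch vertices, the new edges form $y=b+j$ paths with ends in $V(K)$ or at these vertices. As $2y\ge3b$, we have $b\le2j$.

Choose the number $g_v$ of new half-edges at each possible end. Pair the half-edges, in at most $(2y)^y$ ways, and choose the path lengths. Divide by $b!\prod_v g_v!$ to forget the labels. The lengths contribute at most $(1-\rho)^{-y}$. Also
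\[
\frac{\Delta(K')}{\Delta(K)\prod_vg_v!}\le\prod_{v\in K}\binom{\deg_Kv+g_v-1}{g_v}.
\]
The sum of the right side over $(g_v)$ is the coefficient of $x^{2y}$ in $(1-x)^{-2e-b}$. This is at most $\xi^{-2y}(1-\xi)^{-2e-b}$ for any $\xi\in(0,1)$. Moreover $(2y)^y/b!\le(6j)^j\exp(6j)$. For small $\xi$, the total of $\rho^{e'-e}\Delta(K')/\Delta(K)$ is therefore at most $\exp(\eta e)(Cj)^j$. Since $j\le D$, multiplying by $(n^\delta D)^{-j}$ and summing over $j$ gives at most $2\exp(\eta e)$.

Take $K=\emptyset$ and add the geometric series for cycles. This shows that a single new component has total weight at most a constant $C_0$. A general $K'$ consists of a part attached to $K$ and of $i$ new components, and then $c'!/c!\le2^{c+i}\,i!$. The full sum is thus at most
\[
2\exp(\eta e)\,2^c\sum_i(2C_0)^i\,i!^{\,\vartheta-1}\le C\,\Theta(K)^\eta .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop-Q}}\label{app-Q}

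Fix a small $\xi>0$. In this appendix constants may depend on $\xi$ but not on $W$. The symbol $\lesssim$ hides a factor $C\Theta(K')^{O(\xi)}$, with an absolute constant in the exponent. We use Lemma~\ref{lem-slack} without further mention.

Put $\tilde f(S_1,S_2)=n^{-(\tau(S_1)+\tau(S_2))/2}\,d^{(e(S_1)+e(S_2))/2}\,\hat f(S_1,S_2)$. Since $D=o(n)$, Parseval's identity under $\Qb$ gives
\begin{equation}\label{eq-parseval}
\int_{S_1}\int_{S_2}\exp\big(-\tfrac\xi2(e(S_1)+e(S_2))\big)\,\tilde f(S_1,S_2)^2\le\|f\|_\Qb^2 .
\end{equation}

\subsection{Decomposition into patterns}

Fix $K$ and a typing $\bt$, and write $q=q(\bt)$. Let $G$ have this typed core and pendant trees $(F_v)$. Consider a term $\Gamma$ of $Y(G)$, and put $K'=\core(\Gamma)$.

With respect to the uniform measure on $[k]$, the kernel $\omega$ is idempotent and has row averages zero. Averaging the labels from the leaves inward shows that $Z(\Gamma,\Lambda)=0$ unless $\Lambda\subset E(K')$. In that case $Z$ depends only on $(K',\Lambda)$. Averaging over the inner vertices of a thread leaves a kernel $1+\epsilon_n^i\omega$ or $\epsilon_n^i\omega$. Hence $|Z|\le k^{3\tau'+c'}\lesssim1$.

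Call a vertex \emph{shared} if it lies in both $\Gamma_1$ and $\Gamma_2$. Call $v\in K$ \emph{plain} if it has degree two in $K'$, both of these edges have type $\sx$, and its pendant tree in $\Gamma$ is clean. Let $U$ be the set of the other vertices of $K$. Define
\[
J=K'\cup\bigcup_{v\in U}F_v ,
\]
and let $H\subset J$ consist of the shared vertices of $J$ and its $\sx$-edges. We call $(J,H)$ the \emph{skeleton} of the term, and $\mathfrak p=(U,(F_v)_{v\in U},J,H)$ its \emph{pattern}. The pattern determines $\Lambda$. The terms with a given pattern arise by making the following choices independently.
\begin{enumerate}
\item[(a)] At each plain $v$, hang a clean tree obtained by grafting $\sx$-trees onto $F_v$.
\item[(b)] At each other vertex of $H$, hang an $\sx$-tree. It must be nontrivial if the vertex is not already in both $J_1$ and $J_2$.
\item[(c)] Add a disjoint forest $\Phi$ of $\sx$-edges.
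\end{enumerate}

Call a vertex of degree two in $K'$ a \emph{defect} if its two edges in $K'$ have different types, or if its pendant tree in $J$, root included, contains an entire component of $H$. Let $y$ be the number of defects. A tree at a shared root fails to be clean exactly when it has a shared vertex that is not joined to the root by $\sx$-edges. Thus $U$ consists of the vertices of $K$ that are defects, are branch vertices of $K'$, or meet an edge of $K$ not of type $\sx$. In particular $|U|\le y+2\tau'+2q$.

Call a vertex of $J$ \emph{regular} if it has degree two in $J$ and one of the following holds: both its edges have type $\sx$; or both have the same type and the vertex is not in $H$. The number $\iota$ of irregular vertices satisfies
\begin{equation}\label{eq-iota}
\iota\le(h+1)|U|+2\tau'+y=O(q+y+\tau').
\end{equation}

\subsection{The contribution of one pattern}

Suppose that we are given a skeleton, a forest $\Phi$, and rooted trees $\beta=(\beta_1^v,\beta_2^v)_{v\in H}$. Form $S_i$ from $J_i\cup H$ by hanging $\beta_i^v$ at each $v\in H$ and adding a disjoint copy of $\Phi$. Define
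\[
\mathcal B(J,H)=\int_\Phi\frac1{\Aut(\Phi)}\int_\beta\exp\big(-\xi(e(S_1)+e(S_2))\big)\,\tilde f(S_1,S_2)^2 ,
\]
where only choices for which $S_1,S_2$ have no isolated vertices are included.

By linearity, $Y_K(\bt\otimes\chi)=\int_{\mathfrak p}Y_{\mathfrak p}(\chi)$, where patterns are counted as extensions of $K$. Only patterns with $e(J)\le D$ contribute. Put $\rho=\max\{\rho_1,\epsilon^2d\}$. Then $\rho<1$, and this is our only use of the Kesten--Stigum condition.

\begin{lemma}\label{lem-pattern}
For $\chi\in\mathcal H_h^{\otimes V(K)}$,
\[
|Y_{\mathfrak p}(\chi)|^2\lesssim C^{q+y}\,d^{-2e}\,\rho^{\,e'-e}\,n^{\tau(H)-\tau'}\,\mathcal B(J,H)\,\big\langle\chi,M^{\otimes V(K)}\chi\big\rangle .
\]
\end{lemma}

\begin{proof}
We have $\tau(\Gamma_1)+\tau(\Gamma_2)=\tau(\Gamma)+\tau(\Gamma_1\cap\Gamma_2)$. Also $\tau(\Gamma)=\tau'-c(\Phi)$ and $\tau(\Gamma_1\cap\Gamma_2)=\tau(H)-c(\Phi)$. Therefore
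\[
(n)_{v(\Gamma)}\,n^{-e(\Gamma)}\hat f(\Gamma_1,\Gamma_2)=\frac{(n)_{v(\Gamma)}}{n^{v(\Gamma)}}\,n^{(\tau(H)-\tau')/2}\,d^{-(e(\Gamma_1)+e(\Gamma_2))/2}\,\tilde f(\Gamma_1,\Gamma_2).
\]
To make the first factor multiplicative, we use Cauchy's formula:
\[
\frac{(n)_v}{n^v}=\oint_{|z|=1}z^v\,\nu(dz),\qquad \nu(dz)=\frac{n!}{n^n}\exp(nz)\,z^{-n}\,\frac{dz}{2\pi\mathrm iz}.
\]
By Stirling's formula, $|\nu|$ has bounded total mass. Its mass outside any fixed arc around $1$ is $\exp(-\Omega(n))$.

Fix $z$. The sum over (a) applies $R_{z,\mu_n}$ at each plain vertex. The sum over (b) places the vector $R_{z,\mu_n}\bullet$ at each other vertex of $H$, possibly with the term $[\bullet,\bullet]$ removed. In (c), a forest gets a coefficient of modulus at most $s^{e(\Phi)}/\Aut(\Phi)$. Apply Cauchy--Schwarz to the pairing of this tensor product with $\tilde f$. One factor is $\mathcal B(J,H)$, and we now bound the other.

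The forests contribute the sum of $(s\exp\xi)^{2e(\Phi)}$ over isomorphism classes, which is finite by Otter's bound. Recall that $M=M_h+\delta_0I$. By Lemma~\ref{lem-tree}(i), for small $\xi$ and for $z$ in a fixed arc around $1$,
\[
\|R_{z,\mu_n}\chi'\|_{(\xi)}^2\le\langle\chi',M\chi'\rangle\qquad(\chi'\in\mathcal H_h).
\]
Off the arc this holds with an extra constant factor. The resulting loss is at most $C^{2D}$, which the mass $\exp(-\Omega(n))$ absorbs.

Extracting the coefficient of $(F_v)_{v\in U}$ from $\chi$ costs $C^{|U|}$. By \eqref{eq-iota}, the irregular vertices and the trees $F_v$ with $v\in U$ cost $C^{q+y+\tau'}$. The edges of $K$ contribute at most $C^qd^{-2e}$. A new $\sx$-edge of $K'$ contributes at most $s^2$, and each new regular vertex on such edges contributes at most $\langle\bullet,M\bullet\rangle$. Together this is at most $\rho_1$ per edge. An edge of $\Lambda$ contributes $(d\epsilon)^2/d=\epsilon^2d$, and nothing hangs at its regular ends. Finally, the weights $\exp(\xi)$ on the edges of $K'$ contribute at most $\exp(2\xi e')\lesssim1$. Multiplying these factors proves the lemma.
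\end{proof}

\subsection{A Bessel inequality for skeletons}

Put $\cost(J,H)=\Aut(H)\,16^{\tau'+c'}\,(12/\xi)^{6\iota}$.

\begin{lemma}\label{lem-skeleton}
We have $\int_{(J,H)}\mathcal B(J,H)/\cost(J,H)\le\|f\|_\Qb^2$.
\end{lemma}

\begin{proof}
We sum first over the ways in which a given pair $(S_1,S_2)$ arises. Such a way is determined by the images of $J_i$ and $H$ in $S_i$ for $i=1,2$, together with isomorphisms between the two images of $H$ and between the two images of $\Phi$. The number of these isomorphisms is $\Aut(H)\Aut(\Phi)$, which cancels the same factors in the denominator.

The images of $J_i$ and $H$ are determined by their edge sets and by the isolated vertices of $H$. The graph $S_i$ has cycle rank $\varrho_i\le\tau'+c'$. At most $2^{\varrho_i}$ edge sets in $S_i$ have a prescribed set of odd-degree vertices. For our four edge sets, this multiplicity is cancelled by $16^{\tau'+c'}$.

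It remains to choose three vertex sets in each $S_i$: the odd vertices of $J_i$, the odd vertices of $H$, and the isolated vertices of $H$. Each consists of irregular vertices and so has size at most $\iota$. The total weight of the ways is therefore at most
\[
(1+\xi/12)^{3v(S_1)+3v(S_2)}\le\exp\big(\tfrac\xi2(e(S_1)+e(S_2))\big).
\]
Now apply \eqref{eq-parseval}.
\end{proof}

\subsection{Summation over patterns}

\begin{lemma}\label{lem-excess}
Let $g=\tau-\tau(H)$. Then
\[
g\ge0,\qquad y\le2g+2\tau',\qquad \Aut(H)\lesssim C^{q+y}\,(CD)^g\,c!\,\Delta(K').
\]
\end{lemma}

\begin{proof}
The graph $H$ has no edge of $\Lambda$, so $\core(H)\subset K$ by the definition of $Y$. Passing to the core does not decrease the excess and preserves the cycle rank. Hence $\tau(H)\le\tau$ and $\tau(H)+c(H)\le\tau+c$. That is, $g\ge0$ and $c(H)\le c+g$.

Let $H_0=H\cap K'$, and let $j$ be the number of components of $H$ that avoid $K'$. Then
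\[
-2\tau(H)=2j+\sum_{v\in H_0}(2-\deg_{H_0}v).
\]
The branch vertices of $K'$ contribute at least $-2\tau'$ in total, and all other terms are nonnegative. Each defect either contributes at least one to the sum, or has one of the $j$ components in its pendant tree. So $y-2\tau'\le-2\tau(H)\le2g$.

A connected graph with $i\ge1$ edges has at most $2i\prod_v(\deg v-1)!$ automorphisms. To see this, choose the image of one directed edge and proceed breadth first. We apply this to each component of $H$, using $2i\le C\exp(\xi i)$. The permutations of components contribute at most $c(H)!\le c!\,(2D)^g$. Degrees in $H$ exceed those in $K'$ only at vertices of the trees $F_v$ with $v\in U$, and by at most $h$. Each such vertex costs at most $(\deg_{K'}v+h)^h\le C\exp(\xi\deg_{K'}v)$. The bound on $\Aut(H)$ follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-Q}]
Put $a(\mathfrak p)=C^{q+y}d^{-2e}\rho^{e'-e}n^{\tau(H)-\tau'}\cost(J,H)$, with the constant of Lemma~\ref{lem-pattern}. By \eqref{eq-iota} and Lemma~\ref{lem-excess},
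\[
a(\mathfrak p)\lesssim C^{q+y}\,d^{-2e}\,c!\,\Delta(K')\,\rho^{\,e'-e}\,n^{-(\tau'-\tau)}\,(CD/n)^g .
\]
We have $r(\bt)\le y+2\tau'$. Since $g\ge0$ and $y\le2g+2\tau'$,
\[
(CD/n)^g\le(\log n)^{-4g}\lesssim(\log n)^{-2y}\lesssim(\log n)^{-y-r(\bt)}.
\]

Given $K'\supset K$, the number of patterns with $y$ defects is $\lesssim\binom{e'}{y}C^{q+y}$. Indeed, first choose the defects and the overlap $(F_v\cap K')_v$. Next choose the types, which are constant on each of at most $3\tau'+c'+y$ pieces of threads. These choices determine $U$. It remains to choose the trees $F_v$ for $v\in U$, and to decide membership in $H$ for $O(q+y+\tau')$ vertices.

Summing over $y$ costs $(1+C/\log n)^{e'}\lesssim1$. For small $\xi$ we may apply Lemma~\ref{lem-count} to the sum over $K'$. This gives
\[
\int_{\mathfrak p}\Theta(K')^{O(\xi)}\,a(\mathfrak p)\le C\,\Theta(K)^{O(\xi)}\,C_2^{\,q}\,d^{-2e}\,c!\,\Delta(K)\,(\log n)^{-r(\bt)}
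\]
for a constant $C_2$. Choose $\xi$ so that the exponent of $\Theta(K)$ is at most $\eta$, and let $W\ge C_2$. Since $\lambda\mu=d^2$, Lemma~\ref{lem-pattern}, Cauchy--Schwarz and \eqref{eq-norm} give
\[
|Y_K(\bt\otimes\chi)|^2\le C\,\Theta(K)^\eta\,\|\bt\otimes\chi\|_1^2\int_{\mathfrak p}\Theta(K')^{-\xi}\,\frac{\mathcal B(J,H)}{\cost(J,H)} .
\]
Different typings are orthogonal, so
\[
N_{1,\eta}(Y)^2\le C\int_K\sum_{\bt}\int_{\mathfrak p}\Theta(K')^{-\xi}\,\frac{\mathcal B(J,H)}{\cost(J,H)} .
\]
Given the skeleton, the data $(K,\bt,\mathfrak p)$ are determined by a subcore of $K'=\core(J)$ and an overlap. There are at most $C\Theta(K')^\xi$ such choices. Lemma~\ref{lem-skeleton} now gives $N_{1,\eta}(Y)^2\le C\|f\|_\Qb^2$.
\end{proof}

\end{document}
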